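# On Cell Averaging and the Convergence of Total Variation Penalized Reconstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitzpatrick and Keeling proved that, for the inverse problem of axisymmetric interferometry, piecewise constant minimizers of an $L^1$ residual with an $\ell_1$ total variation penalty converge under uniform Cartesian refinement of a rectangle. For a fixed penalty parameter, subsequences converge to minimizers of the continuous problem. For exact data generated by a function of bounded variation, and a parameter that vanishes slowly enough, the whole sequence converges to that function. We give a short proof that starts from the definition of the total variation and quotes no theorem about $BV$ functions. One translation estimate supplies both approximation and compactness, and one passage to the limit proves both convergence statements. The proof covers the smoothed functionals, gives an explicit parameter choice, and applies to every bounded linear operator $\Phi$ on $L^1$ of the rectangle with $\int\Phi 1\neq0$.

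## 1 Introduction and Motivation

This paper concerns the main convergence result of Fitzpatrick and Keeling [4, Theorems 4.1 and 4.2] on total variation penalization with piecewise constant elements. We first describe the problem and the earlier work on it. Sections 2 and 3 then give the proof, which consists of three short lemmas and one comparison of cost values.

### 1.1 The Basic Problem

Let $F=(x_{\min},x_{\max})\times(0,R)$, with area $|F|$ and longer side of length $L$. We write $\|\cdot\|$ for the norm of $L^1(F)$ and for the associated operator norm. Let $C_0^1$ consist of the functions in $C^1(\bar F)$ that are zero on $\partial F$. For $f\in L^1(F)$, put

$$V_k(f)=\sup\Big\{\int_F f\,\partial_k\psi:\ \psi\in C_0^1,\ |\psi|\le1\Big\},\qquad TV_1(f)=V_1(f)+V_2(f).$$

This is the $TV_1$ of [4], since the constraint $|\Psi|_{\ell_\infty}\le1$ imposed there on test fields restricts each component separately. As a supremum of continuous linear functionals, $TV_1$ is lower semicontinuous on $L^1(F)$. The space $BV(F)$ is the set on which it is finite.

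Given data $g\in L^1(F)$ and $\mu>0$, the cost to be minimized is

$$J_\mu(f)=\|\Phi f-g\|+\mu\,TV_1(f).$$

We make one assumption on the observation operator.

**(A)** $\Phi:L^1(F)\to L^1(F)$ is bounded and linear, and $\int_F\Phi1\neq0$.

### 1.2 The Interferometry Operator

The operator of [4] is the Abel transform

$$\Phi f(x,y)=G\int_y^R\frac{f(x,r)}{\sqrt{r^2-y^2}}\,r\,dr,\tag{1.1}$$

where $G$ is a nonzero constant. The flow-field and measurement domains in [4, Section 4] are copies of one rectangle and carry the same grid, so we identify them. Since $\int_0^r r(r^2-y^2)^{-1/2}dy=\pi r/2$, Tonelli's theorem gives $\|\Phi\|\le\pi|G|R/2$. Also, $\Phi1=G\sqrt{R^2-y^2}$ has nonzero integral. Hence **(A)** holds.

### 1.3 The Approximate Problems

Divide $F$ into $N\times N$ congruent cells with sides $h_1,h_2\le L/N$. Let $X^N$ be the space of functions that are constant on each cell, and let $\Pi_N:L^1(F)\to X^N$ replace a function by its cell averages. For $v\in L^1(F)$,

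$$\int_F\Pi_Nv=\int_Fv,\qquad\|\Pi_Nv\|\le\|v\|,\qquad\|\Pi_Nv-v\|\to0.\tag{1.2}$$

The last property is clear for uniformly continuous $v$, and it extends to all $v$ by density and the second property.

For $z\in\mathbb R^2$, let $F_z=F\cap(F-z)$. Set $\Delta_zf(p)=f(p+z)-f(p)$ for $p\in F_z$, and $\Delta_zf=0$ elsewhere. The shifts by one cell are $a_1=(h_1,0)$ and $a_2=(0,h_2)$. Given smoothing parameters $\gamma_N\ge0$, the approximate cost of $\chi\in X^N$ is

$$J^N_\mu(\chi)=\int_F\sqrt{\gamma_N^2+|\Pi_N(\Phi\chi-g)|^2}\;+\;\mu\sum_{k=1}^2\int_{F_{a_k}}\sqrt{\gamma_N^2+h_k^{-2}|\Delta_{a_k}\chi|^2}.\tag{1.3}$$

The integrands are constant on cells, and writing the integrals as sums gives exactly [4, Eq. (4.14)]. When $\gamma_N=0$, Lemma 2.2 below shows that the penalty is $\mu TV_1(\chi)$, which gives [4, Eq. (4.9)]. Thus one treatment of (1.3) covers both theorems of [4].

### 1.4 Earlier Work

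The proof in [4] builds an abstract theory of consistent, uniformly coercive functionals and then verifies its hypotheses. Its approximation step is the density of piecewise constants with convergence of $TV_1$, which was also obtained by Casas, Kunisch and Pola [2]. Pöschl, Resmerita and Scherzer [7] later gave a general theory of discretized regularization with a vanishing parameter and a Hilbert space residual. That theory takes density and compactness as hypotheses.

The individual estimates below are known.

- The translation estimate of Lemma 2.1 is standard.
- The inequality $TV_1(\Pi_Nf)\le TV_1(f)$ is familiar from the numerical analysis of conservation laws; see, e.g., [3]. Kirisits, Setterqvist and Scherzer [6] prove a dual form of it on general rectilinear grids.
- Comparison with cell averages occurs in error analyses for denoising, such as that of Wang and Lucier [8].
- Our bound for $f-\Pi_Nf$, and its use for compactness, follow the proof of the Kolmogorov–Riesz theorem by Hanche-Olsen and Holden [5].
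- Control of the mean value through $\Phi1$ is an idea of Acar and Vogel [1], also used in [4].

Our contribution is the reduction of the whole theorem to these few estimates. Merely inserting the averaging inequality into the arguments of [4] or [7] would shorten the density step and leave their other steps in place. Here those steps are removed or merged as well.

| Ingredient of [4] | Treatment here |
|---|---|
| Smooth approximation in $BV$, a diagonal sequence, and the trace formula for jumps | The single chain (2.1) |
| Poincaré's inequality and the compact imbedding of $BV$ | The single estimate (2.2), with $N=1$ and with $N$ large |
| Separate coercivity conditions for the continuous and discrete operators | The identity $\int\Pi_Nv=\int v$, which makes the bound independent of the grid |
| Uniform consistency of $J^N_\mu$ with $J_\mu$ | Not needed |
| Separate limit arguments for a minimizer of $J_\mu$, for fixed $\mu$, and for $\mu_N\to0$ | One limit, taken in (3.3) |

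The abstract Banach space statements of [4, Section 2] are neither used nor reproved.

## 2 Cell Averages in BV

We begin by estimating translates directly from the definition of $V_k$.

**Lemma 2.1** For $f\in BV(F)$ and $z\in\mathbb R^2$,

$$\|\Delta_zf\|\le|z_1|V_1(f)+|z_2|V_2(f).$$

*Proof.* Let $\phi\in C^1(\mathbb R^2)$ have compact support in $F_z$, with $|\phi|\le1$, and put $\psi(p)=\int_0^1\phi(p-tz)\,dt$. Then $|\psi|\le1$, and $\psi$ has compact support in $F$ because $F$ is convex. Moreover, $z\cdot\nabla\psi(p)=\phi(p)-\phi(p-z)$. Hence

$$\int_F\phi\,\Delta_zf=-\int_Ff\;z\cdot\nabla\psi\le|z_1|V_1(f)+|z_2|V_2(f).$$

The supremum of the left side over $\phi$ is $\|\Delta_zf\|$. ∎

Shifts by a whole cell now control the variation of $\Pi_Nf$, and shifts within a cell control its distance from $f$.

**Lemma 2.2** Put $S_N(f)=\sum_{k=1}^2h_k^{-1}\|\Delta_{a_k}f\|$. For $f\in BV(F)$ and $N\ge1$,

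$$TV_1(\Pi_Nf)\le S_N(\Pi_Nf)\le S_N(f)\le TV_1(f)\tag{2.1}$$

and

$$\|f-\Pi_Nf\|\le\frac{4L}{N}\,TV_1(f).\tag{2.2}$$

Moreover, $S_N=TV_1$ on $X^N$.

*Proof.* Let $\chi\in X^N$, and let $\psi\in C_0^1$ with $|\psi|\le1$. Integration over each cell gives

$$\int_F\chi\,\partial_k\psi=-\sum_e[\chi]_e\int_e\psi\;\le\;\frac{h_1h_2}{h_k}\sum_e\big|[\chi]_e\big|=h_k^{-1}\|\Delta_{a_k}\chi\|,$$

where $e$ runs over the interior edges normal to $a_k$, and $[\chi]_e$ is the jump across $e$ in the direction $a_k$. This proves the first inequality in (2.1) and shows that $X^N\subset BV(F)$. The second inequality holds because $\Delta_{a_k}\Pi_Nf=\Pi_N\Delta_{a_k}f$ and $\|\Pi_N\|\le1$. The third is Lemma 2.1. For $f\in X^N$ the two ends of (2.1) agree, so $S_N(f)=TV_1(f)$.

Two points of one open cell differ by an element of $Q=(-h_1,h_1)\times(-h_2,h_2)$. Therefore, for almost every $p\in F$,

$$|f(p)-\Pi_Nf(p)|\le\frac1{h_1h_2}\int_Q|\Delta_zf(p)|\,dz.$$

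Integrate over $p$. Since $|Q|=4h_1h_2$, and Lemma 2.1 gives $\|\Delta_zf\|\le(L/N)TV_1(f)$ for $z\in Q$, we obtain (2.2). ∎

## 3 Total Variation Regularization

### 3.1 Compactness

The following sets do not depend on the grid.

**Lemma 3.1** Assume **(A)**. For each $B\ge0$, the set

$$K_B=\Big\{f\in L^1(F):\ TV_1(f)\le B,\ \ \Big|\int_F(\Phi f-g)\Big|\le B\Big\}$$

is compact in $L^1(F)$.

*Proof.* Let $f\in K_B$, and let $m=\Pi_1f$ be its mean value. By (2.2) with $N=1$, we have $\|f-m\|\le4LB$. Integrating the identity $m\Phi1=(\Phi f-g)+g-\Phi(f-m)$ gives

$$|m|\,\Big|\int_F\Phi1\Big|\le B+\|g\|+4LB\|\Phi\|.$$

Hence $K_B$ is bounded. By (2.2), for every $N$ it lies within distance $4LB/N$ of $\Pi_NK_B$, which is a bounded subset of a finite dimensional space. So $K_B$ is totally bounded. It is closed because $TV_1$ is lower semicontinuous and $\Phi$ is continuous. ∎

### 3.2 Existence and Convergence of Minimizers

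Applied to the operator (1.1), the next theorem gives Theorem 4.2 of [4]. Its case $\gamma_N=0$ gives Theorem 4.1 of [4].

**Theorem 3.1** Assume **(A)**. Let $g\in L^1(F)$ and $0\le\gamma_N\to0$.

**(i)** For all $\mu>0$ and $N\ge1$, the functional $J_\mu^N$ has a minimizer in $X^N$.

**(ii)** Fix $\mu>0$, and let $f_N^*$ be any minimizer of $J_\mu^N$. Then $\{f_N^*\}$ is relatively compact in $L^1(F)$, and the limit of each convergent subsequence minimizes $J_\mu$ over $L^1(F)$. In particular, $J_\mu$ has a minimizer.

**(iii)** Suppose that $\Phi f=g$ has exactly one solution $f^*$ in $BV(F)$. Let $\mu_N>0$ satisfy

$$\mu_N\to0\qquad\text{and}\qquad N^{-1}+\gamma_N=O(\mu_N);$$

for example, take $\mu_N=N^{-1}+\gamma_N$. If $f_N^*$ is any minimizer of $J^N_{\mu_N}$, then $\|f_N^*-f^*\|\to0$.

*Proof.* Let $\chi\in X^N$ and $\mu>0$. Since $S_N(\chi)=TV_1(\chi)$ and $|t|\le\sqrt{\gamma_N^2+t^2}\le|t|+\gamma_N$,

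$$0\le J_\mu^N(\chi)-\|\Pi_N(\Phi\chi-g)\|-\mu\,TV_1(\chi)\le(1+2\mu)|F|\gamma_N.\tag{3.1}$$

Because $\Pi_N$ preserves integrals, $|\int_F(\Phi\chi-g)|\le\|\Pi_N(\Phi\chi-g)\|$. Thus

$$\chi\in K_B\quad\text{whenever}\quad B\ge\max\{1,\mu^{-1}\}\,J_\mu^N(\chi).\tag{3.2}$$

The continuous function $J_\mu^N$ on $X^N$ therefore has compact sublevel sets, which proves (i).

We prove (ii) and (iii) together. Put $\mu_N=\mu$ in case (ii) and $\mu=0$ in case (iii), so that $\mu_N\to\mu$ in both. For any $f\in BV(F)$, compare $f_N^*$ with $\Pi_Nf$. By (3.1), (1.2) and Lemma 2.2,

$$\begin{aligned}\|\Pi_N(\Phi f_N^*-g)\|+\mu_NTV_1(f_N^*)&\le J^N_{\mu_N}(f_N^*)\le J^N_{\mu_N}(\Pi_Nf)\\&\le\|\Phi f-g\|+\Big(\mu_N+\frac{4L\|\Phi\|}N\Big)TV_1(f)+(1+2\mu_N)|F|\gamma_N.\end{aligned}\tag{3.3}$$

Taking $f=0$ in case (ii) and $f=f^*$ in case (iii), we find that

$$J^N_{\mu_N}(f_N^*)=O(\mu_N).\tag{3.4}$$

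By (3.2), all the $f_N^*$ lie in one compact set $K_B$.

Let $\hat f\in K_B$ be the limit of any convergent subsequence. Along that subsequence, (1.2) gives

$$\|\Pi_N(\Phi f_N^*-g)-(\Phi\hat f-g)\|\le\|\Phi\|\,\|f_N^*-\hat f\|+\|(\Pi_N-I)(\Phi\hat f-g)\|\to0.$$

We may thus pass to the limit in (3.3), using the lower semicontinuity of $TV_1$, to obtain

$$\|\Phi\hat f-g\|+\mu\,TV_1(\hat f)\le\|\Phi f-g\|+\mu\,TV_1(f)\qquad\text{for all }f\in BV(F).$$

In case (ii), this says that $\hat f$ minimizes $J_\mu$ over $L^1(F)$, since $J_\mu=\infty$ outside $BV(F)$. In case (iii), the choice $f=f^*$ gives $\Phi\hat f=g$. As $\hat f\in K_B\subset BV(F)$, it follows that $\hat f=f^*$. A sequence in a compact set with only one limit point converges, so $f_N^*\to f^*$. ∎

The condition $N^{-1}+\gamma_N=O(\mu_N)$ was used only to obtain (3.4). For this reason the proof also covers every parameter sequence allowed by [4, Eq. (2.3)]. That rule requires $\mu_N\to0$ and provides $\tilde f_N\in X^N$ for which $TV_1(\tilde f_N)$ is bounded and the first term of (1.3) is $o(\mu_N)$. Then $J^N_{\mu_N}(f_N^*)\le J^N_{\mu_N}(\tilde f_N)=O(\mu_N)$, which is (3.4).

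### 3.3 Uniqueness

The proof of the main theorem is now complete. For the interferometry operator, uniqueness of $f^*$ is discussed separately in [4, Lemma 4.1] by means of Laplace transforms. Abel's classical device of applying the operator twice shows that it always holds.

**Lemma 3.2** The operator (1.1) is injective on $L^1(F)$.

*Proof.* For $0<s<r$, the substitution $u=y^2$ gives

$$\int_s^r\frac{y\,dy}{\sqrt{(y^2-s^2)(r^2-y^2)}}=\frac\pi2.$$

By Fubini's theorem, which is justified by the same computation for $|f|$,

$$\Phi^2f(x,s)=\frac{\pi G^2}{2}\int_s^Rf(x,r)\,r\,dr\qquad\text{almost everywhere.}$$

If $\Phi f=0$, then for almost every $x$ the right side is an absolutely continuous function of $s$ that vanishes identically. Differentiating in $s$ gives $f=0$ almost everywhere. ∎

## 4 Concluding Remarks

The $\ell_1$ norm enters the proof through the splitting $TV_1=V_1+V_2$, which lets (2.1) be proved one direction at a time. The isotropic total variation has no such splitting, and averaging can increase it. This agrees with the inconsistency exhibited in [4, Section 3.1].

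For the interferometry operator, Theorem 3.1 and Lemma 3.2 show that the choice $\mu_N=N^{-1}+\gamma_N$ recovers every $f^*\in BV(F)$, in the $L^1$ limit, from the exact data $g=\Phi f^*$. This choice depends only on the grid and the smoothing, whereas the rule of [4] is expressed through approximations of the unknown solution.
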